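# Minimal NFAs of random regular languages over two letters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Denis, Lemay and Terlutte observed experimentally that the canonical Residual Finite State Automaton (RFSA) of a random DFA is hardly smaller than the DFA. We determine how much an arbitrary nondeterministic automaton can gain in their setting. Let $L$ be drawn uniformly among the languages over two letters whose minimal complete DFA has $n$ states, and let $X$ be the number of strict inclusions between its residual languages. With probability tending to 1, the canonical RFSA of $L$ has $n$ states and the smallest NFA for $L$ has exactly $n-\max(X-1,0)$ states. The variable $X$ is asymptotically Poisson with mean $\lambda\approx0.1587$. Hence, in the limit, some NFA beats the canonical RFSA for about 1.13% of the languages. We also prove that the minimal DFA is the only NFA for $L$ with at most $n$ states with limiting probability $\sqrt{1-2\lambda-3\lambda^2-\lambda^3}\approx0.7765$.

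*Keywords:* Regular languages; Random automata; Residual languages; Nondeterministic state complexity

## 1. Introduction

This paper is about the size of nondeterministic representations of typical regular languages. An NFA can be exponentially smaller than the equivalent minimal DFA, which is a reason to use NFAs in grammatical inference. Denis, Lemay and Terlutte [5] proposed to use RFSAs, whose states recognize residual languages and which have a canonical minimal form [4]. In Section 4.1 of [5], they drew minimal DFAs over two letters uniformly at random. They found very few inclusions between residual languages and almost no gain in size. This leaves open whether the obstacle is the restriction to RFSAs or the languages themselves.

General NFAs are much harder to analyze. Finding a smallest NFA equivalent to a given DFA is PSPACE-complete as a decision problem [7], and the solution need not be unique [1]. Minimal NFAs are known for special classes, such as bideterministic languages [15] and biRFSA languages [10]. For random automata, deterministic minimization is well understood [2,3]. For nondeterministic size, the best lower bound we could derive from the published literature comes from counting. There are $n^{n+o(n)}$ minimal DFAs with $n$ states and at most $2^{2m^2+2m}$ NFAs with $m$ states, so most of these DFAs require NFAs with $\Omega(\sqrt{n\log n})$ states.

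We obtain the exact value. If the residual languages satisfy $X$ strict inclusions, then with probability tending to 1 the smallest NFA has

$$n-\max(X-1,0)$$

states. The rare inclusions seen in [5] thus account for everything that nondeterminism can save, although the canonical RFSA saves nothing.

Section 2 gives two ways of modifying a DFA without adding states. Section 3 shows that each state of a random DFA accepts a word rejected by nearly all other states. Its method, revealing one letter first and using powers of the other as a source of fresh randomness, comes from Nicaud's work on synchronization [12]. Section 4 uses these words and a flow argument to analyze covers of the residual languages, a classical source of lower bounds for NFAs [6,8]. Section 5 proves the formula, characterizes uniqueness and computes the limit laws.

## 2. Preliminaries

### 2.1. Automata, residual languages and covers

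The alphabet is $\Sigma=\{a,b\}$. DFAs are complete. NFAs may have several initial states and have no $\varepsilon$-transitions. We write $\mathrm{nsc}(L)$ for the least number of states of an NFA recognizing $L$.

Let $A$ be a DFA with language $L_A$, a set $Q$ of $n$ states and a set $F$ of final states. We write $qu$ for the state reached from $q$ by the word $u$, and $L_q=\{u\mid qu\in F\}$. The *fibres* of $u$ are the nonempty sets $\{q\mid qu=r\}$.

If $A$ is minimal, the $L_q$ are the residual languages of $L_A$. A residual language is *prime* if it is not the union of those it strictly contains. The canonical RFSA has one state for each prime residual language [4].

**Definition 1.** A *cover* of $B\subseteq Q$ is a finite family of pairs $(T_i,R_i)$, with $T_i\subseteq B$ and $R_i\subseteq\Sigma^*$, such that $L_q=\bigcup\{R_i\mid q\in T_i\}$ for every $q\in B$. It is *proper* if $|T_i|\ge2$ for every $i$.

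If $A$ is minimal, an equivalent NFA with $m$ states gives a cover of $Q$ with $m$ pairs. Take for $R_i$ the language of its $i$th state and let $T_i=\{q\mid R_i\subseteq L_q\}$.

### 2.2. The collision graph

**Definition 2.** The *collision graph* $\Gamma$ of $A$ is the bipartite multigraph on $\Sigma\times Q$ in which each state $q$ is an edge joining $(a,qa)$ and $(b,qb)$. Two states are *twins* if they form a cycle of length 2. A cycle of length at least 4 is *flexible* if each final state on it is next to another final state on it.

Pairs of twins are the M-motifs of [2].

**Proposition 1.** *Let $A$ be a minimal DFA with $n$ states and $X$ pairs of twins.*

1. *If $X\ge1$, some NFA with $n-X+1$ states, not isomorphic to $A$, recognizes $L_A$.*
2. *If $\Gamma$ has a flexible cycle, some NFA with $n$ states, not isomorphic to $A$, recognizes $L_A$.*

**Proof.** To replace a state by two others means to delete it and to redirect each arrow entering it, including the initial arrow, to both of them.

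(1) By minimality, the pairs of twins are disjoint, and each can be written $\{q,q'\}$ with $L_{q'}=L_q\cup\{\varepsilon\}$. Add a single final state $f$ without outgoing transitions, and replace each $q'$ by $q$ and $f$.

(2) For each vertex $(x,r)$ of the cycle, add a state with one transition, labelled $x$, to $r$. Make it final if both edges of the cycle at this vertex are final. By flexibility, the language of each state of the cycle is the union of the languages of its two endpoints. Replace it by these endpoints.

In both cases, induction on the length of words shows that the remaining states keep their languages. The new states lack a transition for some letter, so the result is not isomorphic to $A$. □

**Example 1.** Take four states $p,p',q,q'$, with $p$ initial and $p',q'$ final. Let $pa=p'a=q$, $pb=p'b=p'$, $qa=q'a=q'$ and $qb=q'b=p$. The only strict inclusions are $L_p\subset L_{p'}$ and $L_q\subset L_{q'}$. The canonical RFSA has four states, while Proposition 1 gives an NFA with three.

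### 2.3. Random automata

Let $\omega=0.7968\ldots$ be the positive root of $1-\omega=e^{-2\omega}$, and let $\lambda=\omega^2/4$. We write w.h.p. for "with probability tending to 1 as $n\to\infty$".

The *arrows* are the $2n$ pairs $(q,x)$ and the initial arrow. Our *random automaton* is given by a uniform surjection from the arrows onto $Q$ and an independent uniform subset $F$. Its *kernel* is the partition of the arrows into $n$ *blocks* according to their targets. Given the kernel, the bijection between blocks and states is uniform. The kernel determines $\Gamma$ up to the names of its vertices.

We use two known results. Here $S$ denotes the Stirling numbers of the second kind.

- Up to isomorphism, there are $(2\omega-1+o(1))\,S(2n+1,n)$ accessible transition structures [9,11]. Equivalently, the random automaton is accessible with probability tending to $2\omega-1$.
- A uniform accessible DFA is minimal with probability tending to $e^{-\lambda}$ [2].

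Conditioned on being minimal, the random automaton is a uniform minimal DFA. So a property that holds w.h.p. for the former also holds w.h.p. for the latter.

**Lemma 1.**

1. *In a uniform surjection onto a set of size $j$, given $e<j$ values, a further value equals a prescribed element with probability at most $1/(j-e)$.*
2. *W.h.p., the kernel has $(2-2\omega+o(1))n$ singleton blocks and $|Qb\setminus Qa|\ge n/5$.*
3. *Fix an equivalence relation on the arrows with $2n+1-j$ classes, where $j\le2\log^2n$. Equivalent arrows all have equal targets with probability $((\omega+o(1))/n)^j$, uniformly in $j$.*

**Proof.** (1) At least $j-e$ elements are unused. They are equally likely, and a used element admits no more surjective completions than an unused one.

(2) Consider a uniform surjection from $m=2n+O(\log^2n)$ points onto $Q$. Its fibre sizes are distributed as independent zero-truncated Poisson variables of parameter $2\omega$, conditioned to sum to $m$. Before conditioning, each has mean 2 and equals 1 with probability $2-2\omega$. By the local limit theorem, the conditioning event has probability $\Theta(n^{-1/2})$. Hoeffding's inequality then gives the number of singletons.

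The singleton arrows form a uniform set of their size. So w.h.p. $(1-\omega+o(1))n>n/5$ of them are labelled $b$, and their targets lie in $Qb\setminus Qa$.

(3) The probability is $S(2n+1-j,n)/S(2n+1,n)$. The ratio $nS(m-1,n)/S(m,n)$ is the probability that a given point is not a singleton. By the proof of (2), it tends to $\omega$ uniformly in our range. □

For a constant $0<\gamma\le10^{-4}$, to be chosen in Lemma 8, let

$$M=\lfloor n^\gamma\rfloor,\qquad v=a^{M^{11}}b^M,\qquad C=\lceil2/\gamma\rceil.$$

**Lemma 2.** *W.h.p., $|Qa^{M^4}|\le n/M^3$ and $|Qa^{M^{11}}|\le n/M^{10}$, the fibres of $a^{M^4}$ have size at most $M^9$, and those of $v$ have size at most $4M^{23}$.*

**Proof.** Fix a kernel in which at least $n/5$ blocks contain no $a$-arrow, and let $j\le n^{1/6}$. Explore the iterated $a$-preimages of a state $y$ by drawing the block of each state found.

If blocks were drawn with replacement, this would be a Galton–Watson process with mean offspring 1 and probability $p_0\ge1/5$ of no offspring. For $d\ge1$ and $0\le s\le1$, we have $s^d-1+d(1-s)\ge(d-1)(1-s)^2$. Averaging over $d$, the offspring generating function is at least $s+p_0(1-s)^2$. The survival probabilities therefore satisfy $x_{i+1}\le x_i-x_i^2/5$, whence $x_j\le5/j$.

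The first $j$ generations need more than $n^{1/3}$ draws with probability $O(jn^{-1/3})$. The two explorations can be coupled to agree until a block is repeated or the block containing $(y,a)$ is drawn. Within $n^{1/3}$ draws, this has probability $O(n^{-1/3})$. Thus $\Pr(y\in Qa^j)=O(1/j)$, and Markov's inequality gives the first two bounds.

Now let $u$ be a fixed word of length $j\le n^{1/6}$, and let $\Delta$ be the size of its largest fibre. Follow $u$ from $C$ independent uniform states, one after the other. They end at the same state only if each trajectory after the first meets an earlier one. By Lemma 1(1), each such meeting has conditional probability $O(j^2/n)$. Hence $\mathbb E(\Delta/n)^C=O((j^2/n)^{C-1})$, and $\Pr(\Delta>Mj^2)=O(nM^{-C})=o(1)$. □

## 3. Every state can be nearly isolated

**Proposition 2.** *W.h.p., for every state $r$ there is a word $h$ such that $rh\in F$, and $qh\notin F$ whenever $qv\ne rv$.*

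We shall merge the unwanted states with one another while keeping $r$ apart. When few remain, we send them outside $F$.

### 3.1. Tracks and trials

Let $Y=Qa^{M^4}$ and $J=Qb$. The *mass* of a set $P$ of states is $|P\cap J|/|J|$. The *track* of $y\in Y$ is the sequence $y,yb,\dots,yb^M$.

**Lemma 3.** *W.h.p., no track repeats a state, and each track meets at most $C$ tracks, itself included.*

**Proof.** Condition on the initial state, the action of $a$ and the set $J$, with $|Y|\le n/M^3$ and $|J|\ge n/5$. Then $b$ acts as a uniform surjection onto $J$, and Lemma 1(1) applies. Some track repeats a state with probability $O(|Y|M^2/n)=o(1)$.

Reveal the tracks of $C+1$ given elements of $Y$. If their union is connected, at least $C$ newly revealed transitions must hit one of these elements or a state already visited. This has probability $O((M^2/n)^C)$. Summing over the choices of elements gives $O(nM^{-C})=o(1)$. □

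Call *nodes* the classes of $Y\times\{0,\dots,M\}$ under the relation $yb^i=y'b^{i'}$. The *name* of the node of $(y,i)$ is the state $yb^i$.

For the rest of this section, condition on the initial state, the action of $a$, the sets $F$ and $J$, and the partition into nodes. We may assume Lemma 3, the bounds of Lemma 2 on powers of $a$, that $|J|\ge n/5$, and that $F$ has mass between $0.4$ and $0.6$.

The nodes containing a pair $(y,0)$ have known names. The names of the others form a uniform injection into $J\setminus Y$. Indeed, conjugating the action of $b$ by a permutation of $J\setminus Y$ preserves everything on which we have conditioned.

A *trial* on $Z\subseteq Y$ chooses an index $1\le i\le M$ and reveals $yb^i$ for all $y\in Z$. An element $y$ is *stale* if this name was already known, and *fresh* otherwise. We shall make at most $\log^5n$ trials. This has two consequences.

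- Each new name is uniform on a subset of $J$ of mass $1-o(1)$, since $|Y|\log^5n=o(n)$.
- Given two probability measures on $Z$, we can choose $i$ so that the stale elements have measure at most $M^{-1/2}$ for both. Indeed, a trial reveals at most $C$ nodes of any track. So each $y$ is stale for only $O(\log^5n)$ indices, and we can average over $i$.

The estimates below hold uniformly, conditionally on all earlier trials.

### 3.2. Funnels

A *funnel* is a word $u$ with $Qu\subseteq Y$ whose action on $Q$ is known. The word $a^{M^4}$ is a funnel. If $u$ is a funnel, so is $ub^iu$ after a trial on $Qu$ with index $i$. Let

$$\kappa=\frac1{800C^2},\qquad z_0=\left\lceil\tfrac12\log\log n\right\rceil.$$

**Lemma 4.** *Let $Z\subseteq Y$ have size $z\ge z_0$. Let $u$ be a funnel whose fibres of mass at least $\kappa/z$ have total mass at least $1/2$. A trial on $Z$ with $o(z)$ stale elements gives $|Zb^iu|\le(1-\kappa/100)z$ with probability $1-o(1)$.*

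**Proof.** We may assume $|Zb^i|>0.9z$, so that at least $0.8z$ new names are drawn. Draw them one at a time, and call a fibre of $u$ occupied once it contains one of them.

While the occupied mass is below $\kappa/20$, each draw increases it by at least $\kappa/z$ with probability at least $1/3$. With probability $1-o(1)$, it therefore reaches $\kappa/20$ within $\lfloor0.4z\rfloor$ draws. Each of the next $\lfloor0.4z\rfloor$ names then falls in an occupied fibre with conditional probability at least $\kappa/20-o(1)$. With probability $1-o(1)$, at least $\kappa z/100$ of them do so. □

**Lemma 5.** *Let $z_0\le z\le n/M^{10}$ and $\theta=\kappa/z$. With probability $1-o(n^{-2})$, $O(\log^3n)$ trials produce a funnel such that*

(a) *its fibres of mass at most $8C\theta$ have total mass at least $1/50$;*

(b) *its fibres of mass at least $\theta$ have total mass at least $1/2$.*

**Proof.** The funnel $a^{M^4}$ satisfies (a), since its fibres have mass at most $5M^9/n\le\theta$.

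Suppose that $u$ satisfies (a) but not (b). Call a fibre of $u$ small if its mass is below $\theta$. Small fibres have total mass above $1/2$, so $|Qu|\ge1/(2\theta)\ge z_0$. Make a trial on $Qu$ in which the stale elements form a fraction $o(1)$ and their fibres have total mass $o(1)$. Let $u'=ub^iu$.

The fibres of $u$ of mass below $\kappa/|Qu|$ have total mass at most $\kappa$. So Lemma 4 gives $|Qu'|\le(1-\kappa/100)|Qu|$ with probability $1-o(1)$.

We now show that $u'$ satisfies (a) with probability at least $1/50$. A fibre of $ub^i$ is a union of at most $C$ fibres of $u$. If its mass exceeds $4C\theta$, small fibres of $u$ make up at most a quarter of it. Hence the fibres of $ub^i$ of mass at most $4C\theta$ have total mass at least $1/4$. The states $q$ which lie in them and for which $qu$ is fresh have mass at least $1/5$.

Fix such a $q$, and reveal the name $qub^i$ last. Every other fibre of $ub^i$ sends its mass to the fibre of $u$ containing its image. At most $1/(4\theta)$ fibres of $u$ receive more than $4\theta$, and the small ones among them have total mass at most $1/4$. So with probability at least $1/5$, the name $qub^i$ falls in a fibre that has received at most $4\theta$. The fibre of $q$ under $u'$ then has mass at most $4C\theta+4\theta\le8C\theta$.

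The total mass in (a) thus has expectation at least $1/25$. As it is at most 1, it is at least $1/50$ with probability at least $1/50$.

A trial therefore preserves (a) and shrinks the image with probability at least $1/100$. Make up to $\log^2n$ trials until this happens, and replace $u$ by $u'$. The image can shrink only $O(\log n)$ times, so (b) eventually holds. □

### 3.3. Proof of Proposition 2

Fix $r$. We maintain a word $g$ such that $y_0=rg$ and $Z=\{qg\mid qv\ne rv\}$ are known, lie in $Y$, and satisfy

$$y_0b^M\notin Zb^M. \tag{1}$$

Initially $g=a^{M^{11}}$, so $|Z|\le n/M^{10}$. By (1), in any trial the node of $y_0$ differs from the nodes of the elements of $Z$.

Suppose that $z=|Z|\ge z_0$. Build a funnel $u$ by Lemma 5. Make a trial on $Z\cup\{y_0\}$ with $y_0$ fresh and $o(z)$ stale elements, revealing $y_0b^i$ last. By (b) and Lemma 4, the set $Z'=Zb^iu$ has size at most $(1-\kappa/100)z$ with probability $1-o(1)$.

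At most $Cz$ elements $y\in Y$ satisfy $yb^M\in Z'b^M$. By (a), the fibres of $u$ over the other elements have total mass at least

$$1/50-Cz\cdot8C\theta=1/100.$$

So with probability at least $1/200$, the word $gb^iu$ shrinks $Z$ as above and still satisfies (1). Make up to $\log^2n$ trials until this happens, and replace $g$ by $gb^iu$.

After $O(\log n)$ such steps, $|Z|<z_0$. We can now make trials in which all elements of $Z\cup\{y_0\}$ are fresh. Each gives $y_0b^i\in F$ and $Zb^i\cap F=\emptyset$ with probability at least $3^{-z_0}\ge1/\log n$. Make up to $\log^3n$ of them, and take $h=gb^i$ at the first success.

The procedure uses $O(\log^4n)$ trials and fails with probability $o(1/n)$. We analyze it separately for each $r$ and take a union bound. □

## 4. Covers of a random automaton

### 4.1. The unfolding and its cycles

Let $\ell=\lfloor(\log_2n)/1000\rfloor$, and assume $\ell\ge2$. Let $V$ be the set of prefixes of the words $wv$ with $w\in\Sigma^\ell$.

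**Definition 3.** The *unfolding* $U$ is the directed graph on $V\times Q$ with an edge from $(u,q)$ to $(ux,qx)$ whenever $ux\in V$. Its vertices are called *cells*, and the *depth* of $(u,q)$ is $|u|$. A *ray* is a directed path ending at depth $\ell+|v|$.

We identify $q$ with $(\varepsilon,q)$. The part of $U$ of depth at most 1 is then $\Gamma$ with each edge subdivided. Connectivity and cycles in $U$ refer to the underlying undirected graph.

Given a constant $K$, call a state *light* if its component in $\Gamma$ is a tree with at most $K$ edges, and *heavy* otherwise.

**Lemma 6.**

1. *W.h.p., every simple path of $\Gamma$ has fewer than $\log^2n$ edges.*
2. *For every $\zeta>0$ there is a $K$ such that, with probability at least $1-\zeta-o(1)$, every directed walk of length $\ell-1$ in $A$ has at least $\ell/5$ transitions leaving light states.*

**Proof.** (1) Let $j\le2\log^2n$. By Lemma 1(3), the expected number of simple paths of $\Gamma$ with $j$ edges and a given first edge is at most $2(0.8)^{j-1}$. Take $j=\lceil\log^2n\rceil$ and sum over the first edge.

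(2) Likewise, the expected number of cycles of length $j$ is at most $(0.8)^j$. On the event (1), the expected number of heavy states is therefore at most $10n/K+O(K)$. For any $\eta>0$, we can choose $K$ so that at most $\eta n$ states are heavy with probability at least $1-\zeta/2-o(1)$.

Fix such a kernel. Call a directed path or cycle of $A$ bad if at least half of its transitions leave heavy states. A prescribed list of $j$ transitions with distinct targets is present with probability at most $1/(n(n-1)\cdots(n-j+1))$. There are $2^j$ labels, and at most $2^j$ choices of heavy positions. So the expected number of bad simple cycles of length $j$ is at most $(4\sqrt\eta)^j$, and that of bad simple paths is at most $n(4\sqrt\eta)^j$.

For a small enough constant $\eta$, with probability at least $1-\zeta/2-o(1)$ there is no bad simple cycle and no bad simple path of length at least $\ell/4$. A walk decomposes into simple cycles and one simple path. A walk of length $\ell-1$ then has at most $(\ell-1)/2+\ell/4$ transitions leaving heavy states. □

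Label an undirected walk in $A$ or $U$ by writing $x$ for an $x$-edge followed forwards and $\bar x$ for one followed backwards. Let $W$ consist of

- the factors of the words of $V$ and their formal inverses;
- the factors of length at most $3\log^2n$ of $a\bar ab\bar b\,a\bar ab\bar b\cdots$.

This set is closed under factors and inversion. For large $n$, its cardinality and the lengths of its words are at most $n^{1/200}$.

A *segment* is a walk with label in $W$ which never immediately retraces an edge. Directed paths of $U$ are segments. Under Lemma 6(1), so are the simple paths and cycles of the subdivided $\Gamma$.

**Lemma 7.** *W.h.p., no connected union of at most 20 segments of $U$ contains two distinct cycles. In particular, each component of $\Gamma$ has at most one cycle.*

**Proof.** We first prove the assertion about segments in $A$. Suppose that it fails. By ordering the segments and splitting each in two, we get at most 40 segments, each after the first starting in the union of the earlier ones. Add their edges one at a time, and stop when there is one more edge than there are vertices. The resulting graph $H$ is a union of at most 40 segments.

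Mark the endpoints of these segments and the vertices of degree at least 3. Every leaf is an endpoint, so at most $80+82$ vertices are marked. They divide $H$ into at most 163 paths. Each path is traversed in full by some segment, so its label lies in $W$. There are thus $O(|W|^{163})$ possible labelled graphs $H$.

If $H$ has $e$ edges, then $e=o(\sqrt n)$. By Lemma 1(1), its expected number of copies is at most $n^{e-1}(n-e)^{-e}=O(1/n)$. The probability of failure is $O(n^{163/200-1})$.

The projection $(u,q)\mapsto q$ from $U$ to $A$ is injective on the half-edges at each cell. It therefore maps segments to segments, and it is injective on fundamental groups [13]. A connected graph has two distinct cycles exactly when its fundamental group is nonabelian. So a counterexample in $U$ would project to one in $A$.

Finally, two cycles of $\Gamma$ and a path joining them form three segments. □

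### 4.2. Cutting the rays

**Lemma 8.** *For every $\zeta>0$ there is a $\gamma$ for which the following holds with probability at least $1-\zeta-o(1)$. If $D$ is a set of cells of depth 1, and a set $E$ of cells meets every ray starting in $D$, then $|E|\ge|D|$.*

**Proof.** Take $K$ from Lemma 6. Choose $\gamma$ so small that, for large $n$,

$$4M^{23}\left(\frac K{K+1}\right)^{\ell/5}\le1. \tag{2}$$

Assume the conclusions of Lemmas 2, 6 and 7.

We assign the edges of $\Gamma$ injectively to endpoints. In a component with one cycle, fix any such assignment. In a tree, choose a uniform root and assign each edge to its endpoint farther from the root. Let $\pi(q,x)$ be the probability that $q$ is assigned to $(x,qx)$. Then

$$\pi(q,a)+\pi(q,b)=1,\qquad \rho(x,r):=\sum_{q:\,qx=r}\pi(q,x)\le1.$$

In a tree with $t$ edges, $\rho=t/(t+1)$. Hence $\rho(x,qx)\le K/(K+1)$ when $q$ is light.

Send a random ray from each cell of $D$. At a cell $(u,q)$ with $|u|<\ell$, it chooses the letter $x$ with probability $\pi(q,x)$. Afterwards it follows $v$. Let $\Lambda(c)$ be the expected number of rays through the cell $c$. At depth 1 we have $\Lambda\le1$, and for $1\le|u|<\ell$,

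$$\Lambda(ux,r)\le\rho(x,r)\max_{q:\,qx=r}\Lambda(u,q).$$

Thus $\Lambda\le1$ up to depth $\ell$. Following the maxima backwards from depth $\ell$ gives a walk of length $\ell-1$ in $A$. By Lemma 6(2), $\Lambda\le(K/(K+1))^{\ell/5}$ at depth $\ell$.

By Lemma 2, a deeper cell is reached from at most $4M^{23}$ cells of depth $\ell$. So (2) gives $\Lambda\le1$ everywhere. Since every ray meets $E$, we get $|D|\le\sum_{c\in E}\Lambda(c)\le|E|$. □

Call $A$ *typical* if, for some $\gamma$, it satisfies the conclusions of Proposition 2 and of Lemmas 6(1), 7 and 8. Since $\zeta$ is arbitrary, $A$ is typical w.h.p. The rest of this section is deterministic and concerns a typical $A$.

### 4.3. Small proper covers come from cycles

Let $T\subseteq Q$ with $|T|\ge2$. A word $u$ *collapses* $T$ if $|Tu|=1$, and $T$ is *local* if some word of $V$ collapses it. A *collapse cell* of $T$ is a cell $(u,r)$ such that $Tu=\{r\}$ and no proper prefix of $u$ collapses $T$.

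**Lemma 9.** *The set $T$ has at most two collapse cells. If it has two, they are the only sinks of a cycle of $U$ made of four directed paths, which can be reached by a directed path from $T$.*

We call this cycle the *diamond* of $T$.

**Proof.** Let $u_1,u_2$ be the words of two collapse cells. Their longest common prefix $u_0$ is a proper prefix of both, so $|Tu_0|\ge2$. The paths from the cells $(u_0,r)$, $r\in Tu_0$, to the two collapse cells form two trees which share only these starting cells.

Three starting cells would give two cycles in a connected union of six segments, contrary to Lemma 7. So there are two, and the four paths form the required cycle. A third collapse cell would give two distinct such cycles with a common sink, again contrary to Lemma 7. □

**Corollary 1.** *If $q\ne q'$ and $L_q\subseteq L_{q'}$, then $q$ and $q'$ are twins.*

**Proof.** Let $w\in\Sigma^\ell$, and let $h$ be given by Proposition 2 for $r=qw$. Then $wh\in L_q\subseteq L_{q'}$, so $q'wv=qwv$. Every word $wv$ therefore extends the word of a collapse cell of $\{q,q'\}$. There are at most two such words and they are nonempty, so they are $a$ and $b$. □

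Let $B\subseteq Q$. Two states of $B$ are *linked* if they form a local set. The connected components of this relation are the *classes* of $B$. A local subset of $B$ lies within one class.

**Proposition 3.** *Let $(T_i,R_i)$ be a proper cover of $B$. Let $B'$ be a class of size $s$, and let $t$ be the number of indices $i$ for which $T_i$ is a local subset of $B'$. Then one of the following holds.*

1. *$B'$ is a cycle of $\Gamma$, and the local sets $T_i\subseteq B'$ are exactly its pairs of consecutive edges, possibly repeated.*
2. *$t\ge s$, and $t>s$ if $A$ has no twins.*

**Proof.** Call *pieces* the connected components of the subgraph of $\Gamma$ formed by the edges in $B'$. Suppose that there are $z$ pieces, of which $y$ have a cycle. Together they have $s+z-y$ vertices. Let $E$ be the set of collapse cells of the sets $T_i\subseteq B'$, and let $d$ be the number of distinct diamonds of these sets. We claim that

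$$s+z-y\le|E|\le t+d. \tag{3}$$

The second inequality follows from Lemma 9, since sets with the same diamond have the same collapse cells.

For the first, consider the ray labelled $wv$ from a state $q\in B'$. Let $h$ be given by Proposition 2 for $qw$. Since $wh\in L_q$, there is an $i$ with $q\in T_i$ and $wh\in R_i$. Every $q'\in T_i$ accepts $wh$, and hence satisfies $q'wv=qwv$. So $T_i$ is a local subset of $B'$, and the ray meets one of its collapse cells. This cell has depth at least 1 because $|T_i|\ge2$. Lemma 8, applied to the vertices of the pieces, proves (3).

*Suppose that $z\ge2$.* Let $e$ be the number of distinct cycles of $U$ among the $y$ cycles of the pieces and the $d$ diamonds. Assign to each of them a piece: the piece containing it or, for the diamond of $T_i$, a piece meeting $T_i$. Assign to it also a second piece linked to the first, which exists because $B'$ is a class.

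These pairs of pieces are disjoint. Otherwise, two distinct cycles would be joined through at most three pieces and two links. Each cycle, with a path to its piece, takes at most five segments. Crossing a piece takes one segment and a link takes two. The total is at most 17, contrary to Lemma 7.

Hence $y+d\le2e\le z$, and (3) gives $t\ge s$. A diamond can be a cycle of $\Gamma$ only if it is a pair of twins. So if $A$ has no twins, then $y+d=e<z$ and $t>s$.

*Suppose that $z=1$.* Let $c\in E$ be a collapse cell of $T_i$ of depth at least 2. Choose two states of $T_i$ whose paths to $c$ first meet at $c$. Join their cells of depth 1 by a path in the piece. This gives a cycle made of three segments whose unique deepest cell is $c$. Distinct such cells give distinct cycles, all meeting the piece. By Lemma 7, $E$ therefore has at most $1-y$ cells of depth at least 2. Its other cells are vertices of degree at least 2 in the piece.

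If $y=0$, the piece is a tree and has at least two leaves. Then $|E|\le(s-1)+1$, contrary to (3). So $y=1$, and (3) forces all $s$ vertices of the piece to belong to $E$. The piece has no leaf, so it is a cycle. Its vertices are exactly the collapse cells, which gives the first alternative. □

## 5. Minimal NFAs of a random language

### 5.1. Size and uniqueness

**Theorem 1.** *Let $A$ be drawn uniformly among the minimal complete DFAs with $n$ states over two letters, and let $X$ be its number of pairs of twins. The following hold w.h.p.*

1. *There are exactly $X$ strict inclusions between residual languages of $L_A$, and its canonical RFSA has $n$ states.*
2. *$\mathrm{nsc}(L_A)=n-\max(X-1,0)$.*
3. *Up to isomorphism, $A$ is the only NFA for $L_A$ with at most $n$ states if and only if $X=0$ and $\Gamma$ has no flexible cycle.*

**Proof.** We may assume that $A$ is typical.

(1) Each pair of twins gives one strict inclusion, and by Corollary 1 there is no other. Every $L_q$ is nonempty by Proposition 2 and strictly contains at most one residual language. So it is prime.

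(2) The upper bound is given by $A$ itself and by Proposition 1. For the lower bound, take an NFA with $m$ states and the associated cover of $B=Q$.

As long as some $T_i$ is a singleton $\{q\}$, remove the pair $(T_i,R_i)$, and remove $q$ from $B$ and from all the other $T_j$. Then discard the pairs with $T_i=\emptyset$. We obtain a proper cover of a possibly empty set $B$, with at most $m-n+|B|$ pairs.

Let $k\le X$ be the number of classes of $B$ which are pairs of twins. By Proposition 3, each of them contains at least one local $T_i$, and every other class $B'$ contains at least $|B'|$. So at least $|B|-k$ of the $T_i$ are local.

Suppose that $k\ge1$, and take a class which is a pair of twins. Their languages differ, so some $T_i$ contains exactly one of them. This set has another element, outside the class, so it is not local.

In all cases, the cover has at least $|B|-\max(k-1,0)$ pairs. Therefore $m\ge n-\max(X-1,0)$.

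(3) Proposition 1 shows that the condition is necessary. Assume that it holds, and apply the same removals to an NFA with $m\le n$ states.

Suppose that $B\ne\emptyset$. The remaining cover has at most $|B|$ pairs. By Proposition 3, every class is a cycle and every remaining $T_i$ is a pair of consecutive edges. If $q\in B$ is final, then $\varepsilon\in R_i$ for some $T_i$ containing $q$, so the other element of $T_i$ is final too. These cycles are thus flexible, a contradiction.

So $B=\emptyset$ and $m=n$. Number the states and the pairs in their order of removal. In the original cover, $q_i\in T_i\subseteq\{q_1,\dots,q_i\}$. Suppose that $T_j=\{q_j\}$ for all $j>i$. Then $q_i$ belongs to $T_i$ only, so $R_i=L_{q_i}$. Since there is no strict inclusion, $T_i=\{q_i\}$. By downward induction, $R_i=L_{q_i}$ for every $i$.

An $x$-transition from $i$ to $j$ implies $L_{q_j}\subseteq L_{q_ix}$, hence $q_j=q_ix$. Such a transition must exist, because $L_{q_ix}\ne\emptyset$. The same argument determines the initial state, and the languages $R_i$ determine the final states. So the NFA is isomorphic to $A$. □

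### 5.2. Limit laws

**Theorem 2.** *In the setting of Theorem 1, $X$ converges in distribution to a Poisson variable of mean $\lambda$. Consequently,*

$$\Pr(\mathrm{nsc}(L_A)=n)\to(1+\lambda)e^{-\lambda}\approx0.9887,$$

*and, for each fixed $j\ge1$,*

$$\Pr(\mathrm{nsc}(L_A)=n-j)\to e^{-\lambda}\frac{\lambda^{j+1}}{(j+1)!}.$$

*The probability that $A$ is, up to isomorphism, the only NFA for $L_A$ with at most $n$ states tends to*

$$\sqrt{1-2\lambda-3\lambda^2-\lambda^3}\approx0.7765.$$

The Poisson law for twins in accessible automata is due to [2]. We need it jointly with the longer cycles.

**Proof.** Start with the random automaton of Section 2.3. A subgraph of $\Gamma$ with $e$ edges and $f$ nonisolated vertices imposes $2e-f$ identifications of targets. By Lemma 1(3), a fixed graph with $e>f$ has $O(1/n)$ copies on average. By the same lemma, the expected number of cycles of length $2j$ tends to $\omega^{2j}/(2j)$, and the contributions of disjoint cycles multiply asymptotically.

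By the method of factorial moments, the numbers of cycles of each fixed length converge to independent Poisson variables. The bounds in the proof of Lemma 6 show that cycles longer than a large constant occur with arbitrarily small probability. Since $F$ is independent of the kernel, the following counts are asymptotically independent and Poisson:

- pairs of twins with zero or two final states, with mean $\lambda$;
- pairs of twins with exactly one final state, with mean $\lambda$;
- flexible cycles of length $2j\ge4$, with mean $g_{2j}\lambda^j/(2j)$.

Here $g_m$ is the number of binary words of length $m$ which, read cyclically, have no factor $010$.

We next show that conditioning on accessibility does not change these limits. Fix the kernel and reveal the targets of the blocks one by one. Start with the block of the initial arrow. Whenever possible, continue with a block containing an arrow that leaves a revealed state. The states appear in uniformly random order.

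Let $\sigma(q)$ be the number of arrows leaving $q$ which are singleton blocks. If the automaton is accessible, then for $1\le m\le n$, each of the first $n-m+1$ blocks contains the initial arrow or an arrow leaving one of the first $n-m$ states. Hence the sum of $\sigma$ over the last $m$ states is less than $m$. By the ballot theorem [14], these $n$ inequalities hold together with probability $\max(0,1-\sum_q\sigma(q)/n)$.

By Lemma 1(2), the probability of accessibility given the kernel is therefore w.h.p. at most $2\omega-1+o(1)$. Its expectation tends to $2\omega-1$, so it converges to this constant in $L^1$. Conditioning on accessibility thus changes the joint law of the kernel and $F$ by $o(1)$ in total variation.

By Corollary 1, a typical accessible automaton is minimal exactly when the first count is zero. The other counts keep their limits under this further conditioning. This gives the law of $X$, and Theorem 1(2) gives that of $\mathrm{nsc}(L_A)$.

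It remains to compute the probability of uniqueness. Recording whether the current run of ones has length 0, 1 or more gives $g_m=\operatorname{tr}P^m$, where

$$P=\begin{pmatrix}1&1&0\\0&0&1\\1&0&1\end{pmatrix},\qquad \chi(t)=\det(I-tP)=1-2t+t^2-t^3.$$

Thus $\sum_{m\ge1}g_mt^m/m=-\log\chi(t)$ for $|t|<1/2$. Since $g_2=2$, the limiting mean of $X$ equals $g_2\lambda/2$. By Theorem 1(3), the probability of uniqueness tends to

$$\exp\Bigl(-\sum_{j\ge1}\frac{g_{2j}\lambda^j}{2j}\Bigr)=\sqrt{\chi(\sqrt\lambda)\,\chi(-\sqrt\lambda)}=\sqrt{1-2\lambda-3\lambda^2-\lambda^3}.\qquad\square$$

## 6. Conclusion

For uniformly drawn minimal DFAs over two letters, the negative observation of [5] extends from RFSAs to all NFAs: the number of states saved is bounded in probability. No choice of a subclass of NFAs can give an inference algorithm substantially smaller exact representations of these targets.

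The canonical RFSA is nevertheless suboptimal with positive limiting probability. What it lacks is a single state, recognizing $\{\varepsilon\}$, which is not a residual language but can be shared by all pairs of twins. Applying Proposition 1(1) when $X\ge2$, and keeping the DFA otherwise, computes a smallest NFA in polynomial time for all but a vanishing fraction of these DFAs.

Our results are asymptotic, and the proofs give no useful bounds at the sizes used in experiments. They also do not cover the other two generators of [5], random NFAs and random regular expressions.
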